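# An Iterated Logarithm Threshold for Almost Everywhere Convergence of Viscosity Approximations with Cesàro Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wangkeeree proved that three viscosity schemes built on Cesàro means of a nonexpansive nonself-mapping $T:C\to H$ converge strongly. We ask when they also converge almost everywhere. Here $H$ is $L^2$ of a probability space and $C$ is an order interval of bounded width. The mapping $T$ has a fixed point, preserves order, and is nonexpansive in $L^1$ and $L^\infty$. The viscosity term is an order-preserving contraction in $L^2$ and $L^\infty$. For parameters $a_n$ decreasing to $0$, put $\gamma=\limsup a_n\log\log n$. We construct a single mapping for which, whenever $\gamma>0$, all three schemes oscillate at almost every point by at least $\frac15\min\{1,\sqrt\gamma\}$. Conversely, the limiting pointwise error of the implicit scheme is always $O(\sqrt\gamma)$. The same bound holds for the two explicit schemes if $a_n-a_{n+1}=O(a_n/n)$ and $\liminf na_n>0$. A linear example shows that the last condition is necessary.

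## 1. Introduction

Let $P$ be the metric projection of a real Hilbert space $H$ onto a nonempty closed convex set $C$. Let $T:C\to H$ be nonexpansive, with fixed point set $F(T)$, and let $f:C\to C$ be a contraction. Given $t_n\in(0,1)$, $\alpha_n\in(0,1]$ and $y_0,z_0\in C$, consider

$$x_n=t_nf(x_n)+(1-t_n)\frac1n\sum_{j=1}^n(PT)^jx_n,\tag{1.1}$$

$$y_{n+1}=\alpha_nf(y_n)+(1-\alpha_n)\frac1{n+1}\sum_{j=0}^n(PT)^jy_n,\tag{1.2}$$

$$z_{n+1}=\frac1{n+1}\sum_{j=0}^nP\big(\alpha_nf(z_n)+(1-\alpha_n)(TP)^jz_n\big).\tag{1.3}$$

For constant $f$, these schemes come from Shimizu and Takahashi [2, 3] and Matsushita and Kuroiwa [4]. Wangkeeree combined them with the viscosity method of Moudafi [5] and obtained the following result.

**Theorem 1.1** [1]. *Suppose that $F(T)\ne\emptyset$, and let $z$ be the unique solution of $z=P_{F(T)}f(z)$. If $t_n\to0$, then $x_n\to z$ strongly. If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $y_n\to z$ and $z_n\to z$ strongly.*

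This is a mean ergodic theorem, so one may ask whether it has a pointwise version. From now on $H=L^2(\Omega,\mu)$, where $\mu$ is a probability measure. We call a mapping $S$ a *complete contraction* (compare [6]) if it preserves order and

$$\|Sx-Sy\|_r\le\|x-y\|_r\qquad(r=1,\infty).$$

These mappings are the nonlinear counterparts of positive Dunford–Schwartz operators. We call the data $(C,T,f)$ *admissible* if the following conditions hold.

- **(A1)** $C=\{x\in H:\underline x\le x\le\overline x\}$, where $\underline x,\overline x\in H$ and $0\le\overline x-\underline x\le d$ for a constant $d>0$.
- **(A2)** $T:C\to H$ is a complete contraction and $F(T)\neq\emptyset$.
- **(A3)** $f:C\to C$ preserves order and is a contraction with coefficient $\alpha<1$ for both $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

In this case $P$ is truncation by the two obstacles, and Theorem 1.1 applies by Lemma 2.1 below.

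Ordinary Cesàro means of nonlinear nonexpansive mappings can fail to converge in norm. See Krengel and Lin [7] and, for firmly nonexpansive mappings, Bauschke and Tung [8]. They can also fail pointwise.

**Theorem 1.2** [9]. *There are an order-preserving mapping $T$, nonexpansive in every $L^p$ and with $T0=0$, and a bounded function $x$, such that $\frac1n\sum_{j<n}T^jx$ does not converge almost everywhere.*

The closest positive result is Wittmann's nonlinear Hopf theorem [10]. It concerns the different averages $s_n/(n+1)$, where $s_0=x$ and $s_{n+1}=x+Ts_n$. Neither result decides the pointwise behaviour of (1.1)–(1.3).

We show that this behaviour depends on the parameters in a way that Theorem 1.1 does not detect. All parameter sequences below are **nonincreasing and tend to zero**. According to the scheme, we write

$$\gamma=\limsup_{n\to\infty}t_n\log\log n\qquad\text{or}\qquad\gamma=\limsup_{n\to\infty}\alpha_n\log\log n.\tag{1.4}$$

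Theorem 3.1 gives one set of admissible data for which all three schemes diverge almost everywhere whenever $\gamma>0$, with error at least $\frac1{10}\min\{1,\sqrt\gamma\}$. Theorem 3.2 bounds the error of (1.1) by $10d\sqrt\gamma/(1-\alpha)$ for all admissible data. Theorem 3.3 proves that bound for (1.2) and (1.3) when $\alpha_n-\alpha_{n+1}=O(\alpha_n/n)$ and $\liminf n\alpha_n>0$. Together with a second example, these results yield the necessary and sufficient conditions of Corollary 3.5.

## 2. Preliminaries

Inequalities between functions are understood almost everywhere. The first two lemmas collect known facts (see [1, 4, 6]), with proofs for completeness.

**Lemma 2.1.** *Under* (A1) *and* (A2), *$T$ is nonexpansive in $L^2$.*

*Proof.* Let $x,y\in C$, $s\ge0$ and $v=x\wedge(y+s)\in C$. Then $Tv\le Tx$ and $Tv\le T(v\vee y)\le Ty+s$. Hence

$$\int(Tx-Ty-s)^+d\mu\le\|Tx-Tv\|_1\le\int(x-y-s)^+d\mu.$$

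Integrate over $s>0$, and add the inequality obtained by exchanging $x$ and $y$. □

**Lemma 2.2.** *Under* (A1) *and* (A2), *$F(TP)=F(PTP)=F(T)$. Moreover, the restriction of $Q=P_{F(T)}$ to $C$ preserves order and is nonexpansive in $L^\infty$.*

*Proof.* If $q=TPq$ and $w\in F(T)$, then

$$\|q-w\|_2^2\le\|Pq-w\|_2^2\le\|q-w\|_2^2-\|q-Pq\|_2^2.$$

So $q=Pq\in F(T)$. If $q=PTPq$, then $q\in C$ and $Tq\in F(TP)\subset C$, whence $q=Tq$.

For $f\equiv u$, the Picard iterates for (1.1), started from a point independent of $u$, are order-preserving and $L^\infty$-nonexpansive functions of $u$. Both properties survive $L^2$ limits. They therefore pass to $x_n$ and, by Theorem 1.1, to $Qu$. □

The next two lemmas follow the pattern of Garsia's proof of Hopf's maximal inequality [11], in which the mapping is applied to a maximum of iterates. We use a randomized maximum. In both lemmas, $S:L^\infty\to L^\infty$ is a complete contraction with $S0=0$.

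**Lemma 2.3.** *Let $\{w_i\}_{i\in I}$ be a countable family with $|w_i|\le1$. Let $\psi_i:\mathbb R\to[0,\infty)$ be continuous, nondecreasing, unbounded, and zero on $(-\infty,0]$. Let $0\le a\le1$ and put*

$$Z(s)=\sum_i\psi_i(w_i-s),\qquad\widetilde Z(s)=\sum_i\psi_i(Sw_i-s).$$

(i) *If $I$ is finite, then*

$$\int_\Omega\int_a^1e^{-\widetilde Z(s)}\big(Z(s)-\widetilde Z(s)\big)\,ds\,d\mu\ge0.$$

(ii) *Define pointwise $Y_0=\inf\{s\ge0:Z(s)<\infty\}$ and $Y=\inf\{s\ge0:\widetilde Z(s)<\infty\}$. If $Y_0\le Y$, then $(Y-a)^+\in F(S)$.*

*Proof.* On an auxiliary space, take independent random numbers $r_i\ge0$ with $\mathbb P(r_i<r)=1-e^{-\psi_i(r)}$. For $J\subset I$ put

$$v_J=\sup_{i\in J}(w_i-r_i-a)^+,\qquad\tilde v_J=\sup_{i\in J}(Sw_i-r_i-a)^+,$$

where an empty supremum is $0$. Since $Sw-r\le S(w-r)$ for constants $r\ge0$, order preservation gives $\tilde v_J\le Sv_J$. Also $\int Sv\,d\mu\le\int v\,d\mu$ for $v\ge0$. At each point of $\Omega$,

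$$\mathbb P(v_J>s-a)=1-\exp\Big(-\sum_{i\in J}\psi_i(w_i-s)\Big)\qquad(s\ge a),\tag{2.1}$$

and the analogous formula holds for $\tilde v_J$.

(i) Taking expectations in $\int\tilde v_I\,d\mu\le\int v_I\,d\mu$ gives $\int_\Omega\int_a^1(e^{-\widetilde Z}-e^{-Z})\,ds\,d\mu\ge0$. Now use $e^{-\widetilde Z}-e^{-Z}\le e^{-\widetilde Z}(Z-\widetilde Z)$.

(ii) Let $J_k$ be cofinite sets decreasing to $\emptyset$. By (2.1), at each point of $\Omega$ we have almost surely $v_{J_k}\downarrow(Y_0-a)^+$ and $\tilde v_{J_k}\downarrow q:=(Y-a)^+$. By Fubini's theorem, for some realization of $\{r_i\}$ both limits hold almost everywhere, and hence in $L^1$. Thus $q\le S\big((Y_0-a)^+\big)\le Sq$. Since $\int Sq\,d\mu\le\int q\,d\mu$, we get $Sq=q$. □

Put $\varphi(r)=e^r-1-r$ for $r\ge0$ and $\varphi(r)=0$ for $r\le0$. This function is convex, nondecreasing and $C^1$. Since $\varphi''(r)\le e^{r^+}=\varphi'(r)+1$ for $r\neq0$,

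$$\varphi(r+h)\le\varphi(r)+h\varphi'(r)+\tfrac12h^2e^{|h|}\big(\varphi'(r)+1\big).\tag{2.2}$$

For given $n\ge1$, write $\operatorname{Av}_j$ for the average over $0\le j\le n$. Set $\theta_{n0}=0$ and $\theta_{nj}=2(n+1-j)/n$ for $1\le j\le n$. Then $0\le\theta_{nj}\le2$ and $\operatorname{Av}_j\theta_{nj}=1$. Summation by parts gives

$$\frac1{n+1}\sum_{j=1}^n\theta_{nj}(b_{j-1}-b_j)=\frac2n\big(b_0-\operatorname{Av}_jb_j\big).\tag{2.3}$$

To treat implicit and explicit schemes together, let either $n'=n$ for all $n$, or $n'=n+1$ for all $n$. Sequences need only be defined for large $n$.

**Lemma 2.4.** *Let $|u|\le1$ and $\langle u,q\rangle\le0$ for all $q\in F(S)$. Suppose that $|v_n|\le1$, $0<\tau_n\to0$, and*

$$(1+\tau_n)v_{n'}\le\operatorname{Av}_j(S^jv_n+\tau_nu)^+.\tag{2.4}$$

*Let $c_n>0$ and $p_n\ge1$ satisfy $\sum c_np_n<\infty$ and $p_n\tau_n\le\beta\le1/8$. Put $\sigma_n=2\tau_n/n$. If $n'=n+1$, assume also that, for some $L\ge0$,*

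$$\sum\tau_n=\infty,\quad c_{n+1}\le c_n,\quad\frac{p_{n+1}}{p_n}=1+o(\tau_n),\quad\sigma_n-\sigma_{n+1}\le L\tau_n\sigma_n.\tag{2.5}$$

*Then, for every $s>8\beta$,*

$$\sum_nc_n\varphi\big(p_n(v_n-s)\big)<\infty\quad\text{almost everywhere}.\tag{2.6}$$

*Proof.* If $n'=n$, put $L=0$. Note that $|S^jv_n|\le1$. Define

$$G(s)=\sum_nc_n\operatorname{Av}_j\theta_{nj}\,\varphi\big(p_n(S^jv_n-s)\big),\qquad Y=\inf\{s\ge0:G(s)<\infty\}\le1.$$

Let $G_N$ be the same sum over $n\ge N$.

*Step 1: truncations of $Y$ are fixed points.* Let $0<\varepsilon<1$, $s\ge0$ and $J_n=\{j:1\le j\le(1-\varepsilon)n\}$. For large $n$, (2.4) gives

$$v_{n'}\le\frac1{n+1}\sum_{j\in J_n}(S^jv_n)^++2\varepsilon.$$

We have $\theta_{nj}\ge2\varepsilon$ on $J_n$, and $p_{n'}\le(1+\varepsilon)p_n$ for large $n$. Convexity therefore yields

$$\begin{aligned}c_{n'}\varphi\big(p_{n'}(v_{n'}-s-3\varepsilon)\big)&\le c_n\varphi\big(p_n(v_{n'}-s-2\varepsilon)\big)\\&\le\frac{c_n}{2\varepsilon}\operatorname{Av}_j\theta_{nj}\,\varphi\big(p_n(S^jv_n-s)\big).\end{aligned}$$

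So the series in (2.6) converges wherever $s>Y$, and it suffices to prove $Y\le8\beta$.

Consider Lemma 2.3 for the family

$$w_{nj}=S^{j-1}v_n,\qquad\psi_{nj}(r)=\frac{c_n\theta_{nj}}{n+1}\varphi(p_nr)\qquad(1\le j\le n).\tag{2.7}$$

Here $\widetilde Z=G$, and (2.3) gives $Z(s)\le G(s)+\sum_n\frac{2c_n}n\varphi(p_n(v_n-s))$. Hence $Y_0\le Y$, and part (ii) gives

$$\int u\,(Y-a)^+d\mu\le0\qquad(0\le a\le1).\tag{2.8}$$

*Step 2: an estimate for one index $n$.* Suppose that $\|Y\|_\infty>8\beta$. Choose $\delta>0$ so small that

$$a=\|Y\|_\infty-\delta/2\qquad\text{satisfies}\qquad\eta:=a-8\beta-(L+2)\delta>0.$$

Take $N$ so large that, for $n\ge N$,

$$(5+4L)\tau_n\le a,\qquad p_{n'}\le(1+\delta\tau_n)p_n,\qquad\sigma_{n'}\ge\sigma_n/2.$$

Put $e_n=0$ if $n'=n$, and $e_n=(1-\delta\sum_{k=N}^{n-1}\tau_k)^+$ otherwise. In both cases $e_n=0$ for large $n$. For $\rho\ge0$ and $a\le s\le1$, set

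$$\ell_n=e_n+\rho\sigma_n,\qquad g_n=u-a+2\delta+L\rho\sigma_n.$$

Let $\varphi_{nj}$ and $\varphi'_{nj}$ be the values of $\varphi$ and $\varphi'$ at $p_n(S^jv_n-s-\ell_n)$. We have $|g_n|\le2$ if $\rho\sigma_n\le\delta$, and $|g_n|\le2+2L$ if $\rho\sigma_n\le2$.

We claim that, for $\rho\sigma_n\le2$,

$$\varphi_{n'0}\le\operatorname{Av}_j\varphi\big(p_n(S^jv_n-s-\ell_n+\tau_n\theta_{nj}g_n)\big).\tag{2.9}$$

It is enough to consider points where $0<v_{n'}-s-\ell_{n'}\le1$. At such points $v_{n'}>a$. Put $h=v_{n'}+\tau_n(2\delta+L\rho\sigma_n)$. Since $\ell_n-\ell_{n'}\le\tau_n(\delta+L\rho\sigma_n)$,

$$p_{n'}(v_{n'}-s-\ell_{n'})\le p_n(h-s-\ell_n).$$

From (2.4) and $v_{n'}>a$ we obtain

$$\begin{aligned}h&\le\operatorname{Av}_j\max\{S^jv_n+\tau_ng_n,\ \tau_n(g_n-u)\}\\&=\operatorname{Av}_j\max\{S^jv_n+\tau_n\theta_{nj}g_n,\ \tau_n(\theta_{nj}g_n-u)\}.\end{aligned}$$

The equality holds because $\tau_n(\theta_{nj}-1)g_n$ has average zero. The second entry of the last maximum is at most $(5+4L)\tau_n\le s$. Jensen's inequality now proves (2.9).

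Apply (2.2) to (2.9), using $\theta_{nj}^2\le2\theta_{nj}$ and $p_n\tau_n\theta_{nj}\le1/4$. With $E_n=\beta g_n^2e^{|g_n|/4}$, this gives

$$\varphi_{n'0}-\operatorname{Av}_j\varphi_{nj}\le p_n\tau_n(g_n+E_n)\operatorname{Av}_j\theta_{nj}\varphi'_{nj}+p_n\tau_nE_n\qquad(\rho\sigma_n\le2).$$

If $\rho\sigma_n\le\delta$, then $E_n\le8\beta$ and $g_n+E_n\le u-\eta$. If $\rho\sigma_n>2$, then $\varphi_{n'0}$, $\varphi_{nj}$ and $\varphi'_{nj}$ all vanish. Put $W_n=c_np_n\sigma_n\operatorname{Av}_j\theta_{nj}\varphi'_{nj}\ge0$. It follows that, for all $\rho\ge0$,

$$\frac{2c_n}n\big(\varphi_{n'0}-\operatorname{Av}_j\varphi_{nj}\big)\le(u-\eta)W_n+DW_n\mathbf 1_{\{\rho\sigma_n>\delta\}}+Dc_np_n\sigma_n\mathbf 1_{\{\rho\sigma_n\le2\}},\tag{2.10}$$

where $D$ depends only on $L$.

*Step 3: integration in $\rho$.* Restrict the family (2.7) to $N\le n\le M$, and replace $\psi_{nj}(r)$ by $\psi_{nj}(r-\ell_n)$. Denote the resulting sums by $Z(\rho,s)$ and $\widetilde Z(\rho,s)$. By (2.3),

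$$Z-\widetilde Z=\sum_{n=N}^M\frac{2c_n}n\big(\varphi_{n0}-\operatorname{Av}_j\varphi_{nj}\big)\le\sum_{n=N}^M\frac{2c_n}n\big(\varphi_{n'0}-\operatorname{Av}_j\varphi_{nj}\big).$$

For $n'=n+1$, the inequality holds because $e_N=1$ forces $\varphi_{N0}=0$, and $c_n/n$ decreases.

We have $\sum_{n=N}^MW_n=-\partial_\rho\widetilde Z$, and $\widetilde Z=0$ for large $\rho$. Consequently

$$\int_0^\infty e^{-\widetilde Z}\sum_nW_n\,d\rho=1-e^{-\widetilde Z(0,s)}.$$

Moreover, $\int_{\delta/\sigma_n}^\infty W_n\,d\rho$ is at most the $n$th term of $G(a+\delta)$. Therefore

$$\int_0^\infty e^{-\widetilde Z}\sum_nW_n\mathbf 1_{\{\rho\sigma_n>\delta\}}\,d\rho\le\min\{1,G_N(a+\delta)\}.$$

Insert (2.10) in Lemma 2.3(i) and integrate over $\rho$. The integrands are bounded and vanish for large $\rho$, so Fubini's theorem gives

$$\begin{aligned}0\le{}&\int(u-\eta)\int_a^1\big(1-e^{-\widetilde Z(0,s)}\big)\,ds\,d\mu\\&+D\int\min\{1,G_N(a+\delta)\}\,d\mu+2D\sum_{n\ge N}c_np_n.\end{aligned}$$

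As $M\to\infty$, $\widetilde Z(0,s)$ increases to a limit that is at most $G_N(s)$. This limit is infinite for $s<Y$, because $e_n=0$ eventually. Now let $N\to\infty$. Since $a+\delta>\|Y\|_\infty$, dominated convergence gives

$$0\le\int(u-\eta)(Y-a)^+d\mu.$$

This contradicts (2.8), because $\eta>0$ and $a<\|Y\|_\infty$. □

## 3. Main results

We begin with the example. The idea of moving level sets more and more slowly without changing their measure goes back to Krengel and Lin [7]. Here it is arranged so that successive viscosity steps behave like independent random signs.

**Theorem 3.1.** *There are admissible data with $C=\{x:|x|\le1\}$, constant $f$, and $z=0$, having the following property. Let $\{v_n\}$ be any of the sequences* (1.1)–(1.3), *with any initial point and any nonincreasing parameters tending to zero such that $\gamma>0$. Then, almost everywhere,*

$$\limsup_{n\to\infty}v_n\ge\tfrac1{10}\min\{1,\sqrt\gamma\},\qquad\liminf_{n\to\infty}v_n\le-\tfrac1{10}\min\{1,\sqrt\gamma\}.\tag{3.1}$$

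*If $\gamma=\infty$, these limits equal $1$ and $-1$.*

*Proof. Step 1: the mapping.* Give $X=[0,1]^{\{0,1,2,\dots\}}$ the product of Lebesgue measures, and denote its coordinates by $\xi_0,\xi_1,\dots$. For $h\in L^\infty(X)$, define $R_ih$ as follows. Fix $\xi_{i+1},\xi_{i+2},\dots$, take the quantile function of $h$ with respect to $(\xi_0,\dots,\xi_i)$, and evaluate it at $\xi_i$.

The mapping $R_i$ preserves order and commutes with addition of constants. It also preserves the conditional law of $h$ given $(\xi_k)_{k>i}$. The function $R_ih$ does not depend on $\xi_0,\dots,\xi_{i-1}$. The last two facts give

$$R_iR_k=R_{\max\{i,k\}}.\tag{3.2}$$

Let $\mathbb Z_2$ be the group of $2$-adic integers with Haar measure, and let $\Omega=\mathbb Z_2\times X$. Put $N_i=4^{i^2}$ and $\iota(\omega)=\max\{i:\omega\in N_i\mathbb Z_2\}$ for $\omega\ne0$. Define

$$(Tx)(\omega,\cdot)=R_{\iota(\omega)}\big[x(\omega+1,\cdot)\big],\qquad f\equiv u=\operatorname{sign}(2\xi_0-1).$$

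Then $T$ preserves order and integrals, commutes with addition of constants, and fixes $0$. Hence it is nonexpansive in $L^\infty$. It is nonexpansive in $L^1$ because $|Tx-Ty|\le T(x\vee y)-T(x\wedge y)$, as in [12]. Since $T(C)\subset C$, the schemes (1.2) and (1.3) coincide.

By (3.2), $T^4x$ never depends on $\xi_0$. So $u$ is orthogonal to $F(T)$, and $z=0$.

*Step 2: the iterates at one scale.* For $i\ge2$, put $n_i=2^iN_i$. Call $\omega$ *$i$-good* if none of $\omega,\omega+1,\dots,\omega+2in_i$ belongs to $N_{i+1}\mathbb Z_2$. The exceptional set has measure at most $(2in_i+1)/N_{i+1}$, which is summable in $i$. Thus almost every $\omega$ is $i$-good for all large $i$.

Fix $i$. For $0\le k\le i$, put $(w_k,a_k)=(x_{n_i},t_{n_i})$ in the implicit case and $(w_k,a_k)=(y_{n_i+k},\alpha_{n_i+k})$ in the explicit case. In both cases, for $k<i$, the function $w_{k+1}$ equals $a_ku$ plus $1-a_k$ times a mean of iterates $T^jw_k$ with $j\le2n_i$. The indices $j<N_i$ have total weight at most $2^{-i}$ in this mean.

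Define functions on $X$ by

$$h_0=0,\qquad h_{k+1}=a_ku+(1-a_k)R_ih_k.$$

For an $i$-good $\omega$, let

$$\Delta_k=\max_{0\le l\le2(i-k)n_i}\|w_k(\omega+l,\cdot)-h_k\|_{L^\infty(X)}.$$

If $0\le l\le2(i-k-1)n_i$ and $N_i\le j\le2n_i$, then (3.2) gives

$$(T^jw_k)(\omega+l,\cdot)=R_i\big[w_k(\omega+l+j,\cdot)\big].$$

Hence $\Delta_{k+1}\le(1-a_k)\Delta_k+2^{1-i}$, while $\Delta_0\le1$. Put $U_i=R_ih_{i-1}$. Since $|h_i-U_i|\le2a_{i-1}$, we obtain

$$\|w_i(\omega,\cdot)-U_i\|_{L^\infty(X)}\le\prod_{k<i}(1-a_k)+i2^{1-i}+2a_{i-1}.\tag{3.3}$$

By induction, $R_ih_k$ depends only on $\xi_i$. It is therefore independent of $u$, and it has the same law as $h_k$. Consequently the functions $U_i$, $i\ge2$, are independent, and $U_i$ has the law of

$$\sum_{k=0}^{i-2}\lambda_k\varepsilon_k,\qquad\lambda_k=a_k\prod_{k<l\le i-2}(1-a_l),\tag{3.4}$$

where the $\varepsilon_k$ are independent symmetric signs.

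*Step 3: large values occur infinitely often.* Let $0<g<\gamma$. We have $\log\log(n_i+i)\sim2\log i$, and the parameters are nonincreasing. So there are infinitely many $I$ for which all parameters of index at most $n_I+I$ are at least $g/(2\log I)$. Let $\mathcal J$ be the union of the corresponding integer intervals $(I/2,I]$. The right side of (3.3) tends to zero along $\mathcal J$.

Suppose first that $g<1$, and let $I/2<i\le I$ with $I$ as above and large. Put

$$r=\lceil\tfrac13\log I\rceil,\qquad\nu=\lceil6/g\rceil\le7/g.$$

The last $r\nu$ coefficients in (3.4) have sum at least

$$1-\exp\Big(-\frac{r\nu g}{2\log I}\Big)\ge1-e^{-1}.$$

Divide their indices into $r$ blocks of length $\nu$. The fourth moment of a Rademacher sum is at most three times the square of its variance. By the Paley–Zygmund inequality and symmetry, each block $B$ therefore satisfies

$$\sum_{k\in B}\lambda_k\varepsilon_k\ge\frac12\Big(\sum_{k\in B}\lambda_k^2\Big)^{1/2}\ge\frac1{2\sqrt\nu}\sum_{k\in B}\lambda_k$$

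with probability at least $3/32$. The remaining terms of (3.4) have nonnegative sum with probability at least $1/2$. Since $(1-e^{-1})/(2\sqrt7)>1/10$ and $\frac13\log\frac{32}3<\frac45$, for large $I$ we get

$$\mu\{U_i\ge\sqrt g/10\}\ge\tfrac12(3/32)^r\ge I^{-4/5}.$$

These probabilities have infinite sum over $\mathcal J$. The second Borel–Cantelli lemma and (3.3) give $\limsup v_n\ge\sqrt g/10$ almost everywhere. The law of $U_i$ is symmetric, so also $\liminf v_n\le-\sqrt g/10$. Letting $g\uparrow\min\{1,\gamma\}$ proves (3.1).

If $\gamma=\infty$, then $g$ is arbitrary. Requiring the last $\lceil\log I\rceil$ signs in (3.4) to be positive, and the remaining sum to be nonnegative, gives

$$\mu\{U_i\ge1-e^{-g/2}\}\ge\tfrac14I^{-\log2}.$$

The same argument, followed by $g\to\infty$, proves the last assertion. □

The next two theorems show that $\sqrt\gamma$ is the correct order as $\gamma\to0$.

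**Theorem 3.2.** *Let the data be admissible, and let $t_n$ be nonincreasing with limit zero. Then the sequence* (1.1) *satisfies*

$$\limsup_{n\to\infty}|x_n-z|\le\frac{10\,d\sqrt\gamma}{1-\alpha}\quad\text{almost everywhere}.\tag{3.5}$$

*Proof.* Since $|x_n-z|\le d$, we may assume that $\gamma<1/100$. It suffices to bound $\limsup(x_n-z)$. Indeed, the data $-C$, $x\mapsto-T(-x)$ and $x\mapsto-f(-x)$ are admissible and generate $\{-x_n\}$.

*Step 1: constant $f\equiv u$.* After the substitution $x\mapsto(x-z)/d$, we have $z=0$, $|x|\le1$ on $C$, and $\langle u,q\rangle\le0$ on $F(T)$. Let $S=PTP$, so that $F(S)=F(T)$ by Lemma 2.2. Equation (1.1) becomes

$$(1+\tau_n)x_n=\operatorname{Av}_jS^jx_n+\tau_nu,\qquad\tau_n=\frac n{n+1}\cdot\frac{t_n}{1-t_n}.$$

Thus (2.4) holds with $v_n=x_n$ and $n'=n$.

Fix $\gamma<\Gamma<1/100$ and, for large $n$, put

$$b_n=\frac{\log n}{t_n},\qquad K=\frac1{2\sqrt\Gamma},\qquad p_n=K\log b_n,\qquad\beta=\frac{\sqrt\Gamma}2.\tag{3.6}$$

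Then $b_n$ increases strictly to infinity and $\limsup p_n\tau_n=K\gamma<\beta$. For $c_n=b_n^{-1}-b_{n+1}^{-1}$ we have

$$\sum c_np_n\le K\int_1^\infty b^{-2}\log b\,db<\infty.$$

So Lemma 2.4 gives (2.6).

We next find finite sets $I_n\subset[n,\infty)$ and a constant $\kappa>0$ such that

$$\sum_{m\in I_n}c_m\ge\kappa b_n^{-3},\qquad\max_{m\in I_n}\|v_m-v_n\|_\infty\longrightarrow0.\tag{3.7}$$

Take $I_n=\{m\ge n:b_m\le b_n+1/b_n\}$. The sum telescopes, and the first condition holds with $\kappa=1/2$. For $m\in I_n$ we have $t_n/t_m\le1+b_n^{-2}$ and $\log(m/n)\le t_n/b_n$. Subtracting the equations for $x_m$ and $x_n$ gives

$$t_n\|x_m-x_n\|_\infty\le2(t_n-t_m)+2\,\frac{m-n}m\le2t_n\big(b_n^{-2}+b_n^{-1}\big).$$

This proves the second condition.

Let $s>8\beta$. At a point where $\limsup v_n>s+3/K$, (3.7) shows that for infinitely many $n$

$$\sum_{m\in I_n}c_m\varphi\big(p_m(v_m-s)\big)\ge\kappa b_n^{-3}\varphi(3\log b_n).$$

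The right side tends to $\kappa$, so the series in (2.6) diverges at that point. Hence $\limsup v_n\le8\beta+3/K=10\sqrt\Gamma$ almost everywhere. Letting $\Gamma\downarrow\gamma$ and undoing the substitution gives

$$\limsup v_n\le Qu+10d\sqrt\gamma.\tag{3.8}$$

*Step 2: general $f$.* We use an order-theoretic version of Suzuki's reduction to a constant anchor [13]. Put $V_N=\sup_{n\ge N}x_n\in C$ and $V=\limsup x_n$. For $n\ge N$,

$$x_n\le t_nf(V_N)+(1-t_n)\frac1n\sum_{j=1}^n(PT)^jx_n.$$

Iterating the order-preserving contraction on the right shows that $x_n$ lies below the solution of (1.1) with constant anchor $f(V_N)$. By (3.8), $V\le Qf(V_N)+10d\sqrt\gamma$.

Since $V_N\to V$ in $L^2$, Lemma 2.2 and (A3) give

$$V\le Qf(V\vee z)+10d\sqrt\gamma\le z+\alpha\|(V-z)^+\|_\infty+10d\sqrt\gamma.$$

Thus $(1-\alpha)\|(V-z)^+\|_\infty\le10d\sqrt\gamma$. □

**Theorem 3.3.** *Let the data be admissible, and let $\alpha_n$ be nonincreasing with limit zero. Suppose that*

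$$\alpha_n-\alpha_{n+1}=O(\alpha_n/n)\tag{3.9}$$

*and $\liminf n\alpha_n>0$. Then the bound* (3.5) *holds for the sequences* (1.2) *and* (1.3), *with arbitrary initial points.*

*Proof.* Let $\{v_n\}$ be either sequence. As before, we assume that $\gamma<1/100$ and prove only the upper bound.

First let $f\equiv u$, allow the recursion to start at any index, and normalize as in the preceding proof. Take $S=PTP$ for (1.2) and $S=TP$ for (1.3). In both cases $F(S)=F(T)$, and (2.4) holds with $n'=n+1$ and $\tau_n=\alpha_n/(1-\alpha_n)$. For (1.3), this uses $Pw\le w^+$, which holds because $0\in C$.

Define $b_n,K,p_n,\beta$ by (3.6) with $\alpha_n$ in place of $t_n$, and put $c_n=1/(nb_n^2)$. This sequence decreases, and $\sum c_np_n<\infty$ because $b_n\ge\log n$. By (3.9),

$$p_{n+1}-p_n=O(1/n),\qquad1-\sigma_{n+1}/\sigma_n=O(1/n).$$

Since $p_n\to\infty$ and $1/n=O(\tau_n)$, all conditions in (2.5) hold. Lemma 2.4 again gives (2.6).

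To verify (3.7), take $I_n=\{m:n\le m\le n+n/b_n\}$. This set has at least $n/b_n$ elements. By (3.9), $\alpha_n=O(\alpha_{2n})$ and $b_{2n}=O(b_n)$. The first condition in (3.7) follows.

For the second, put $d_n=\|v_{n+1}-v_n\|_\infty\le2$. The $n$th step of either scheme is a $(1-\alpha_n)$-contraction in $L^\infty$. On $C$ it differs from the next step by at most $2(\alpha_n-\alpha_{n+1})+2/(n+2)$. Hence, for some constant $A$,

$$d_{n+1}\le(1-\alpha_n)d_n+A/n.$$

We claim that $d_n\le B/(n\alpha_n)$, where $B\ge\max\{8,2A\}$ is chosen to cover the initial index. If $n\alpha_n<2$, the bound for $d_{n+1}$ follows from $d_{n+1}\le2$. If $n\alpha_n\ge2$, the induction hypothesis gives

$$d_{n+1}\le\frac B{n\alpha_n}-\frac B{2n}\le\frac B{\alpha_n}\Big(\frac1n-\frac1{n^2}\Big)\le\frac B{(n+1)\alpha_{n+1}}.$$

Therefore $\max_{m\in I_n}\|v_m-v_n\|_\infty\le B/(b_n\alpha_{2n})=O(1/\log n)$. This proves (3.7), and (3.8) follows exactly as before.

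For general $f$, put $V_N=\sup_{n\ge N}v_n$. Restart the scheme at time $N$ from $v_N$, with constant anchor $f(V_N)$. By induction and order preservation, the restarted sequence dominates $v_n$ for $n\ge N$. Thus $\limsup v_n\le Qf(V_N)+10d\sqrt\gamma$, and the last paragraph of the preceding proof applies. □

The explicit schemes also fail when their parameters are too small. The mechanism is the classical sweeping out of moving averages; see Bellow, Jones and Rosenblatt [14].

**Theorem 3.4.** *Let $\alpha_n$ be nonincreasing, with $\sum\alpha_n=\infty$ and $\liminf n\alpha_n=0$. There are admissible data, with $T$ the restriction of a linear isometry and $f$ constant, and an initial point for which* (1.2) *and* (1.3) *diverge almost everywhere.*

*Proof.* Let $\Omega=\mathbb Z_2$, $C=\{x:0\le x\le1\}$ and $(Tx)(\omega)=x(\omega+1)$. The two schemes coincide.

For each $M=2^k$ with $k\ge4$, choose a power of two $m\ge M^4$ with $m\alpha_m\le M^{-2}$. This is possible by monotonicity. Put $D=M^2m^2/8$, and let $E_k$ consist of those $\omega$ that are congruent modulo $D$ to an integer in $[-3m^2,3m^2]$. Then $\mu(E_k)\le56/M^2$, so $E=\bigcup_{k\ge4}E_k$ has measure less than $1/2$.

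Take $y_0=u=\mathbf 1_E$ and $f\equiv u$. The fixed points of $T$ are constant, so the norm limit is $z=\mu(E)$.

Fix $k$ and let $m\le n\le Mm$. The function $y_m$ is a convex combination of $T^ju$ with $0\le j\le m^2$, and $\sum_{l=m}^{n-1}\alpha_l\le1/M$. By positivity,

$$y_n(\omega)\ge(1-1/M)\,\mathbb E\,u(\omega+J+\Sigma_n).$$

Here $J$ is a random integer in $[0,m^2]$, and $\Sigma_n$ is a sum of independent variables uniform on $\{0,\dots,l\}$, for $m\le l<n$.

The variance of $\Sigma_n$ is at most $(Mm)^3\le m^4/M$. So $|\Sigma_n-\mathbb E\Sigma_n|\le m^2$ with probability at least $1-1/M$. As $n$ runs from $m$ to $Mm$, the mean $\mathbb E\Sigma_n$ increases from $0$ to at least $D$, in steps of at most $m^2$.

Given $\omega$, choose an integer $r\in[0,D)$ with $\omega+r\equiv0\pmod D$, and then $n$ with $|\mathbb E\Sigma_n-r|\le m^2$. For this $n$ we get $y_n(\omega)\ge(1-1/M)^2$. Hence $\limsup y_n=1$ almost everywhere. By Theorem 1.1, a subsequence converges almost everywhere to $\mu(E)<1/2$. □

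Combining the four theorems gives the following characterization.

**Corollary 3.5.** *Let the parameters be nonincreasing with limit zero.*

(i) *The sequence* (1.1) *converges almost everywhere for all admissible data if and only if $t_n\log\log n\to0$.*

(ii) *Assume $\sum\alpha_n=\infty$ and* (3.9). *Each of the sequences* (1.2) *and* (1.3) *converges almost everywhere for all admissible data and initial points if and only if*

$$\liminf_{n\to\infty}n\alpha_n>0\qquad\text{and}\qquad\alpha_n\log\log n\longrightarrow0.$$

*Remark 3.6.* Consider parameters equal, for large $n$, to

$$\frac1{n\log n},\qquad\frac1{n+1},\qquad\frac1{\sqrt n},\qquad\frac1{\log n},\qquad\frac1{\log\log n}.$$

All five satisfy the hypotheses of Theorem 1.1. For the explicit schemes with admissible data, the middle three guarantee almost everywhere convergence, while the first and last do not. We have not determined the best constant in (3.5), and the upper bounds do not cover order intervals of unbounded width.

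## References

[1] R. Wangkeeree, "Viscosity approximation methods for nonexpansive nonself-mappings in Hilbert spaces," *International Journal of Mathematics and Mathematical Sciences*, vol. 2007, Article ID 48648, 2007.

[2] T. Shimizu and W. Takahashi, "Strong convergence theorem for asymptotically nonexpansive mappings," *Nonlinear Analysis*, vol. 26, pp. 265–272, 1996.

[3] T. Shimizu and W. Takahashi, "Strong convergence to common fixed points of families of nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 211, pp. 71–83, 1997.

[4] S.-Y. Matsushita and D. Kuroiwa, "Strong convergence of averaging iterations of nonexpansive nonself-mappings," *Journal of Mathematical Analysis and Applications*, vol. 294, pp. 206–214, 2004.

[5] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

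[6] Ph. Bénilan and M. G. Crandall, "Completely accretive operators," in *Semigroup Theory and Evolution Equations*, pp. 41–75, Marcel Dekker, New York, 1991.

[7] U. Krengel and M. Lin, "Order preserving nonexpansive operators in $L_1$," *Israel Journal of Mathematics*, vol. 58, pp. 170–192, 1987.

[8] H. H. Bauschke and T. T. Tung, "Cesàro means of firmly nonexpansive iterates need not converge strongly," arXiv:2605.25491, 2026.

[9] U. Krengel, "An example concerning the nonlinear pointwise ergodic theorem," *Israel Journal of Mathematics*, vol. 58, pp. 193–197, 1987.

[10] R. Wittmann, "Hopf's ergodic theorem for nonlinear operators," *Mathematische Annalen*, vol. 289, pp. 239–253, 1991.

[11] A. M. Garsia, "A simple proof of E. Hopf's maximal ergodic theorem," *Journal of Mathematics and Mechanics*, vol. 14, pp. 381–382, 1965.

[12] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proceedings of the American Mathematical Society*, vol. 78, pp. 385–390, 1980.

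[13] T. Suzuki, "Moudafi's viscosity approximations with Meir–Keeler contractions," *Journal of Mathematical Analysis and Applications*, vol. 325, pp. 342–352, 2007.

[14] A. Bellow, R. Jones, and J. Rosenblatt, "Convergence for moving averages," *Ergodic Theory and Dynamical Systems*, vol. 10, pp. 43–62, 1990.
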